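# When is equilibrium reached quickly? Independent payoffs and few Nash equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who know only their own payoffs may need exponentially long to reach even an approximate Nash equilibrium. We show that, when their payoff functions vary independently, this can happen only if equilibria are numerous. Consider any *product* family of games in which every game, and every small perturbation of one, has at most $k$ Nash equilibria. A deterministic uncoupled procedure then approximates the entire equilibrium set. Its communication is polynomial in $k$ and in the numbers of players and actions, and polylogarithmic in the inverse accuracy and inverse perturbation size. Polynomial communication also suffices to reach one approximate equilibrium: (1) by a stochastic procedure, when the bound $k$ holds only generically; (2) with high probability, under a smooth independent prior for which the $(k+1)$st factorial moment of the number of equilibria is small; and (3) by a plain exchange of forecasts, under any independent prior on a family of the first kind. Local computation is not counted.

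## 1. Introduction

Two questions are asked of any equilibrium theory: whether its prediction is determinate, and whether the participants can arrive at it. In game theory the answers have appeared to be unrelated. Call a dynamic *uncoupled* if each player starts out knowing only her own payoff function. Hart and Mas-Colell (2003) show that uncoupled differential equations in the players' mixed actions fail to converge on a family of games with a unique Nash equilibrium. Hart and Mansour (2010), following Conitzer and Sandholm (2004), allow arbitrary uncoupled procedures and count the bits transmitted. They prove that reaching an exact equilibrium takes time exponential in the number of players, again on a family with a unique equilibrium.

Hart and Mansour asked whether approximation helps. In general it does not (Babichenko and Rubinstein, 2017; see also Göös and Rubinstein, 2018), and strong lower bounds hold even for potential games (Babichenko and Rubinstein, 2020). Fast methods are known under particular conditions, such as monotonicity in the sense of Rosen (1965), or contraction in an $\ell_p$ norm (Chen, Li and Yannakakis, 2024; Haslebacher et al., 2025). Strict forms of these conditions imply uniqueness, but each method relies on the geometry of its own condition.

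In this paper we show that a bound on the number of equilibria is itself enough, provided that one player's payoff function places no restriction on another's. This means that the family of possible games is a *product* $U_1\times\cdots\times U_n$, as in a model of independent private values. The sets $U_i$ are otherwise arbitrary, and their members may take exponentially many numbers to describe.

Let $d$ be the sum of the players' numbers of actions, so that $d=2n$ in binary-action games. Payoffs lie in $[0,1]$. Our results are as follows.

(1) If every game within distance $\rho$ of a product family has at most $k$ equilibria, a deterministic procedure approximates *all* equilibria to accuracy $\varepsilon$ with $O(k^3d^3\log^2(d/\varepsilon\rho))$ bits. It suffices that the equilibria of each such game span at most $k$ dimensions (Section 4).

(2) Suppose only that each game of a product family has at most $k$ equilibria after almost every small shift of the players' payoffs for their own actions. Then a stochastic procedure reaches an $\varepsilon$-equilibrium with polynomial expected communication, linear in $k$ (Section 5).

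(3) Under a smooth independent prior, games with many equilibria may occur. If $N$ is the number of equilibria, polynomial communication brings the players within $\varepsilon$ of an exact equilibrium, except with probability $\mathbf E[N(N-1)\cdots(N-k)]+\eta$ (Section 6).

(4) Under any independent prior on a family as in (1), a simple dialogue suffices. Each player repeatedly draws a game from her current beliefs and announces an equilibrium of it. Over a polynomial horizon, most announcements are $\varepsilon$-equilibria of the true game (Section 7).

Section 8 shows that in (1) neither the polynomial dependence on the dimension $k$ nor the product structure can be dispensed with. As in Hart and Mansour (2010), we ignore incentives and the cost of local computation.

The closest earlier ideas come from communication complexity. A two-party problem with a short unique certificate has a short deterministic protocol (Aho, Ullman and Yannakakis, 1983; Yannakakis, 1991), and so does a problem with few certificates (Karchmer et al., 1994; Grolmusz and Tardos, 2003). Section 3, on pure equilibria, is an $n$-party version of that argument, and we claim little novelty for it.

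Those results do not apply directly to mixed equilibria. Exact equilibria range over a continuum, while approximate equilibria are numerous and need not lie near exact ones. Sections 4 and 5 overcome this in two ways, by interpolation and by degree theory. Section 6 replaces the bound on the number of certificates at every input by a moment condition.

In summary, on product families with few equilibria, approximate Nash equilibrium joins correlated equilibrium among the concepts that can be reached in polynomial time.

## 2. Preliminaries

### 2.1. Games

Player $i=1,\dots,n$ has a finite action set $A_i$ with $|A_i|\ge2$, and $n\ge2$. Put $A=\prod_iA_i$ and $d=\sum_i|A_i|\ge4$. A *game* is a tuple $u=(u_1,\dots,u_n)$ of functions $u_i:A\to\mathbb R$. Payoffs are in $[0,1]$ unless stated otherwise.

Let $\Delta\subset\mathbb R^d$ be the set of mixed-action *profiles*, with distance $\|x-y\|_1=\sum_i\|x_i-y_i\|_1$. We identify $x_{-i}$ with the product distribution it induces, a vector in $\mathbb R^{A_{-i}}$. The *payoff vector* $v(u,x)\in\mathbb R^d$ has entries
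$$v_{i,a}(u,x)=u_i(a,x_{-i}),\qquad a\in A_i .$$
If payoffs lie in $[0,c]$, an expected payoff changes by at most $c\|x-y\|_1$ between $x$ and $y$.

The *regret* of $i$ at $x$ is $\max_a v_{i,a}(u,x)-u_i(x)$. The profile is an *$\varepsilon$-equilibrium* if all regrets are at most $\varepsilon$. An *equilibrium* is an exact Nash equilibrium, and $N(u)$ is the number of equilibria, possibly infinite.

The *table* of $u$ at $x$ consists of the $d^2$ numbers
$$v_{i,a}\big(u,(a',x_{-j})\big),\qquad a\in A_i,\ a'\in A_j .$$
It records the payoff vectors after all unilateral deviations. Player $i$ can compute the entries with first index $i$. Each $v_{i,a}(u,x)$ is an average of entries of the table.

### 2.2. Procedures

The game $u$ belongs to a commonly known family $\mathcal G$, and player $i$ knows $u_i$. In a *procedure* the players broadcast bits, each depending on the sender's payoff function and on earlier broadcasts. In a *stochastic* procedure they may also randomize privately. Our outputs are always determined by the broadcasts, so all players know them. A bit can be signalled by one action, so bounds on bits also bound the number of periods.

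The family $\mathcal G$ is a *product family* if $\mathcal G=\prod_iU_i$. A prior is *independent* if $u_1,\dots,u_n$ are independent under it. Throughout, $k\ge1$ is an integer and $\varepsilon,\rho,\sigma,\eta\in(0,1]$.

### 2.3. Tests

A *test* $z$ specifies a set $R_{z,i}$ of payoff functions for each player. Player $i$ *accepts* $z$ if $u_i\in R_{z,i}$. The game *passes* $z$ if all players accept, that is, if it lies in the rectangle $R_z=\prod_iR_{z,i}$. For a set $T$ of tests, put $R_{T,i}=\bigcap_{z\in T}R_{z,i}$ and $R_T=\prod_iR_{T,i}$. A game in $R_T$ *passes* $T$.

## 3. Pure equilibria

We begin with the case in which the certificates are evident.

**Theorem 1.** *Let $\mathcal G$ be a product family in which every game has at most $k$ pure equilibria. A deterministic procedure lists all pure equilibria with $O(kn\log^2|A|)$ bits. For binary actions this is $O(kn^3)$.*

The following step will be used again for mixed equilibria. Either some player can rule out many candidates with a short message, or the players' payoff functions can be recombined to pass additional tests.

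**Lemma 2.** *Let $\mathcal G=\prod_iU_i$, and let $V$ be a nonempty set of at most $M$ tests. With $n+\lceil k\log(M+1)\rceil$ bits the players can agree on one of the following:*

(a) *a set $V'\subset V$ with $|V'|\le(1-\frac1{2n})|V|$ that contains every test in $V$ passed by the true game;*

(b) *a nonempty family $W\subset\mathcal G$ with this property: whenever $T\subset V$, $|T|\le k$, and some game in $W$ passes $T$, more than half of the tests $z\in V$ are such that some game in $W$ passes $T\cup\{z\}$.*

**Proof.** Partition each $U_i$ publicly as follows. Start with $W_i=U_i$. Look for $T\subset V$ with $|T|\le k$ such that $B=W_i\cap R_{T,i}$ is nonempty and
$$|\{z\in V: B\cap R_{z,i}\neq\emptyset\}|\le\left(1-\tfrac1{2n}\right)|V|. \tag{1}$$
If there is one, take the first in a fixed order, call $B$ the *block* of $T$, remove it from $W_i$, and repeat. No $T$ is used twice, so there are at most $(M+1)^k$ blocks.

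Each player says whether her payoff function lies in the final $W_i$. If someone's does not, the first such player names her block, and (1) gives (a).

Otherwise $W=\prod_iW_i$ contains the true game. Suppose some game in $W$ passes $T$, where $|T|\le k$. Then each $W_i\cap R_{T,i}$ is nonempty and violates (1). Hence it misses $R_{z,i}$ for fewer than $|V|/2n$ tests $z$. For more than half of $V$ we can therefore choose $u_i\in W_i\cap R_{T,i}\cap R_{z,i}$ for every $i$. These choices form a game in $W$ that passes $T\cup\{z\}$. $\square$

**Proposition 3.** *Suppose that every game in a product family passes at most $k$ of $M\ge2$ given tests. A deterministic procedure finds all passed tests with $O(n(n+k\log M)\log M)$ bits.*

**Proof.** Start with $V$ equal to the set of all tests, and apply Lemma 2 repeatedly, replacing $V$ by $V'$. Outcome (a) occurs $O(n\log M)$ times at most before $V$ is empty.

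If (b) occurs, take a largest $T\subset V$ passed by a game in $W$. Then $|T|\le k$, and by maximality more than half of $V$ lies in $T$. So $|V|<2k$, and the players check the remaining tests with at most $2kn$ bits. $\square$

**Proof of Theorem 1.** Use one test for each $a\in A$, accepted by $i$ when $a_i$ is a best reply to $a_{-i}$. Apply Proposition 3, noting that $\log|A|\ge n$. $\square$

## 4. Mixed equilibria

Regard the equilibria of a game as probability vectors in $\mathbb R^A$, and call the dimension of their linear span the *equilibrium rank* of the game. It is at most the number of equilibria, and it equals 1 exactly when the equilibrium is unique.

Let $\operatorname{rank}_\rho(\mathcal G)$ be the largest equilibrium rank of a real-payoff game that differs from some game of $\mathcal G$ by at most $\rho$ in every entry.

**Theorem 4.** *Let $\mathcal G$ be a product family with $\operatorname{rank}_\rho(\mathcal G)\le k$. There is a deterministic procedure that uses*
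$$O\!\left(k^3d^3\log^2\frac d{\varepsilon\rho}\right)$$
*bits and outputs a finite set $E$ of $\varepsilon$-equilibria such that every equilibrium is within distance $\varepsilon$ of a member of $E$.*

In particular $E$ is nonempty, and the players can play its first member.

We do not try to count approximate equilibria. Instead we show that at most $k$ of them can be substantially linearly independent, and that payoffs at the others can be predicted from these.

### 4.1. Chains

Put
$$\theta=\varepsilon/7,\qquad \kappa=(2/\theta)^{k+1},\qquad \delta=1\big/\big\lceil\kappa/\min\{\theta,\rho\}\big\rceil .$$
Let $\Delta_\delta$ be the set of profiles whose probabilities are multiples of $\delta/2d$.

Each $x\in\Delta_\delta$ serves as a test. Player $i$ accepts $x$ if every action in the support of $x_i$ earns within $\delta$ of her best reply to $x_{-i}$. Her regret is then at most $\delta$.

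Any equilibrium can be rounded to a point of $\Delta_\delta$ at distance at most $\delta/2$ without enlarging any support. The game passes the rounded profile.

Given profiles $T=(x^1,\dots,x^l)$, call $x$ *new for $T$* if, for every player $j$,
$$\operatorname{dist}_1\big(x_{-j},\ \operatorname{span}\{x^1_{-j},\dots,x^l_{-j}\}\big)>\theta ,$$
where the distance is in the $\ell_1$ norm of $\mathbb R^{A_{-j}}$. Otherwise $x$ is *old for $T$*. A *chain* is a sequence in $\Delta_\delta$, possibly empty, in which each profile is new for its predecessors.

**Claim 5.** *If $(x^1,\dots,x^l)$ is a chain and $l\le k+1$, then for every player $j$ and all real $c_1,\dots,c_l$,*
$$\sum_t|c_t|\le\kappa\Big\|\sum_tc_tx^t_{-j}\Big\|_1 .$$

**Proof.** Let $w=\sum_tc_tx^t_{-j}$. Since $x^l$ is new, $|c_l|\le\|w\|_1/\theta$. Hence $\|w-c_lx^l_{-j}\|_1\le(1+1/\theta)\|w\|_1$. Induction on $l$ gives $\sum_t|c_t|\le((1+1/\theta)^l-1)\|w\|_1$. $\square$

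**Lemma 6.** *If $\operatorname{rank}_\rho(\mathcal G)\le k$, no game in $\mathcal G$ passes a chain of length $k+1$.*

**Proof.** Suppose that $u\in\mathcal G$ passes the chain $x^1,\dots,x^{k+1}$. Fix $i$ and $a\in A_i$. If $a$ is in the support of $x^t_i$, let
$$s_t=\max_{a'}v_{i,a'}(u,x^t)-v_{i,a}(u,x^t),$$
and otherwise let $s_t=0$. Thus $0\le s_t\le\delta$.

By Claim 5, the assignment $x^t_{-i}\mapsto s_t$ defines a linear functional of norm at most $\kappa\delta\le\rho$ on the span of these vectors. By the Hahn–Banach theorem it is represented by a vector $f_{i,a}\in\mathbb R^{A_{-i}}$ with $\|f_{i,a}\|_\infty\le\rho$.

Add $f_{i,a}$ to $u_i(a,\cdot)$ for all $i$ and $a$. At each $x^t$, this raises every action in use to the former best-reply payoff and leaves the payoffs of unused actions unchanged. So all $k+1$ profiles are exact equilibria of the new game. They are linearly independent, because their marginals on $A_{-1}$ are. This contradicts the bound on the rank. $\square$

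In this section and in Section 7, tables are rounded down to multiples of $\delta$.

**Lemma 7.** *Let $T$ be a chain of length at most $k$, and let $x\in\Delta_\delta$ be old for $T$. Suppose $u_i$ and $u_i'$ give the same rounded table entries at all profiles of $T$. If $u_i'$ accepts $x$, then the regret at $x$ under $u_i$ is at most $\varepsilon$.*

**Proof.** For some $j$ we have $x_{-j}=\sum_tc_tx^t_{-j}+w$ with $\|w\|_1\le\theta$. By Claim 5, $\sum_t|c_t|\le\kappa(1+\theta)\le2\kappa$.

Fix $a\in A_i$. Let $f(a_{-j})$ be the difference between the payoffs of action $a$ under $u_i$ and under $u_i'$ at the profile $(x_j,a_{-j})$. Then $\|f\|_\infty\le1$. Each $\langle f,x^t_{-j}\rangle$ is an average of differences of table entries, so its absolute value is at most $\delta$. Consequently
$$|u_i(a,x_{-i})-u_i'(a,x_{-i})|=|\langle f,x_{-j}\rangle|\le2\kappa\delta+\theta\le3\theta .$$
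The regret under $u_i$ is therefore at most $\delta+6\theta\le\varepsilon$. $\square$

### 4.2. The procedure

**Proof of Theorem 4.** Start with $V=\Delta_\delta$ and $E=\emptyset$. While $V$ is nonempty, apply Lemma 2. In outcome (a), replace $V$ by $V'$.

In outcome (b), choose publicly a longest chain $T$ in $V$ that is passed by some game in $W$. By Lemma 6 its length is at most $k$. For more than half of the profiles $x\in V$, some game in $W$ passes both $T$ and $x$. Each such $x$ is old for $T$, since otherwise it would extend the chain.

The players now broadcast the rounded tables of the *true* game at the profiles of $T$. They remove all old profiles from $V$. A removed profile is put in $E$ if it is passed by some game with payoffs in $[0,1]$ that has the announced tables.

By Lemma 7, $E$ contains only $\varepsilon$-equilibria. A profile passed by the true game can leave $V$ only by entering $E$. So in the end $E$ contains the rounding of every equilibrium.

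It remains to count bits. Let $\Lambda=\log(d/\varepsilon\rho)$ and $M=|\Delta_\delta|$. Then $\log(1/\delta)=O(k\Lambda)$ and $n\le\log M=O(dk\Lambda)$. Lemma 2 is applied $O(n\log M)$ times, at $O(k\log M)$ bits each. Tables are broadcast $O(\log M)$ times, at $O(kd^2\log(1/\delta))$ bits each. The total is $O(k^3d^3\Lambda^2)$. $\square$

## 5. Generic games

Equilibria are usually counted only in generic games. We now allow a family to contain degenerate games with arbitrary equilibrium sets, and we perturb in only $d$ directions.

A *bonus* is a vector $b\in\mathbb R^d$. The game $u+b$ pays player $i$ the amount $u_i(a)+b_{i,a_i}$.

**Theorem 8.** *Let $\mathcal G$ be a product family. Suppose that for every $u\in\mathcal G$ we have $N(u+b)\le k$ for almost every $b\in[0,\sigma]^d$. Then there is a stochastic procedure whose output is always an $\varepsilon$-equilibrium and whose expected communication, in every game of $\mathcal G$, is*
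$$O\!\left(knd^6\log^2\frac d{\varepsilon\sigma}\right).$$

### 5.1. At most one test per equilibrium

Call a random game *$\sigma$-smooth* if it can be written as $\bar u+b$ where, conditionally on $\bar u$, the bonus $b$ has a density bounded by $\sigma^{-d}$.

**Lemma 9.** *For $\sigma,\varepsilon,\zeta\in(0,1]$ there is a set of $M$ tests, each with an attached profile, such that*
$$\log M=O\big(d^3\log(d/\sigma)+d^2\log(1/\varepsilon\zeta)\big)$$
*and the following hold for games with payoffs in $[0,2]$.*

(i) *If $u$ passes a test, the attached profile is within $\varepsilon$ of an equilibrium of $u$.*

(ii) *The game $u$ passes at most $N(u)$ tests.*

(iii) *If $u$ passes a test, so does $u+b$ for all sufficiently small $b\ge0$.*

(iv) *A $\sigma$-smooth random game passes some test with probability at least $1-\zeta$.*

**Proof.** We use the parametrization of Kohlberg and Mertens (1986). Let $\pi:\mathbb R^d\to\Delta$ be Euclidean projection, and put
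$$\Phi_u(y)=y-\pi(y)-v(u,\pi(y)).$$
The map $x\mapsto x+v(u,x)$ is a bijection from the equilibria of $u$ to the zeros of $\Phi_u$, with inverse $\pi$. Since $y-\Phi_u(y)\in[0,3]^d$, the degree of $\Phi_u$ at $0$ on the box $[-1,4]^d$ is 1. Also $\|\pi(y)-\pi(y')\|_1\le d\|y-y'\|_\infty$, so $\Phi_u$ is $4d$-Lipschitz in the maximum norm.

Divide the box into cubical cells of side
$$h=1\big/\big\lceil d(24d^2/\sigma)^d/\varepsilon\zeta\big\rceil .$$
For a cell $Q$, let $x_Q$ be the projection of its center. A test consists of a cell $Q$ and a table whose entries are multiples of $h^2$ in $[0,2]$. Its attached profile is $x_Q$. A game passes if its table at $x_Q$, rounded down to multiples of $h^2$, is the specified one. Each player can check her own entries.

We retain a test only if *every* game $u$ with payoffs in $[0,2]$ that passes it has a zero of $\Phi_u$ in the interior of $Q$. There are at most $(5/h)^d(2/h^2+1)^{d^2}$ tests, as required.

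Statement (i) holds because $\|\pi(y)-x_Q\|_1\le dh/2\le\varepsilon$ for $y\in Q$. A game passes at most one test per cell, and the cells have disjoint interiors, which gives (ii). Rounding down gives (iii).

For (iv), we first show that two games $u,u'$ with the same rounded table at $x=x_Q$ satisfy
$$\|\Phi_u(y)-\Phi_{u'}(y)\|_\infty\le d^2h^2\qquad\text{for all }y\in Q. \tag{2}$$
Let $f=v_{i,a}(u-u',\cdot)$, a multilinear function bounded by 2 in absolute value at pure profiles. Write $\pi(y)=x+w$, and let $t=\|w\|_1\le dh/2\le1$. Expand $f(x+w)$ in $w_1,\dots,w_n$. By the agreement of the tables, the constant term is at most $h^2$ in absolute value, and the linear terms total at most $h^2t$. The remaining terms total at most $2(e^t-1-t)\le2t^2$. The sum is at most $2h^2+d^2h^2/2\le d^2h^2$, which proves (2).

Let $\Sigma$ be the union of the cell boundaries, and suppose that $\|\Phi_u\|_\infty>d^2h^2$ throughout $\Sigma$. By additivity, $\Phi_u$ has nonzero degree on some cell $Q$. By (2) and homotopy invariance, so does $\Phi_{u'}$ for every $u'$ with the same rounded table at $x_Q$. That test is therefore retained, and $u$ passes it.

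It remains to bound the probability that the supposition fails. The set $\Sigma$ consists of at most $6d/h$ slices of the box. So it has an $h^2$-net of at most $(6d/h)(6/h^2)^{d-1}$ points. Failure implies that at some net point
$$\|\Phi_u\|_\infty\le d^2h^2+4dh^2\le2d^2h^2 .$$
Since $\Phi_{\bar u+b}=\Phi_{\bar u}-b$, this has probability at most $(4d^2h^2/\sigma)^d$ at any fixed point. The union bound gives $d(24d^2/\sigma)^dh\le\zeta$. $\square$

**Proof of Theorem 8.** Let $\sigma'=\min\{\sigma,\varepsilon/2\}$, and take the tests of Lemma 9 for $(\sigma',\varepsilon/4,1/2)$. The family
$$\mathcal G'=\{u+b:u\in\mathcal G,\ b\in[0,\sigma')^d\}$$
is a product family. None of its games passes more than $k$ tests. Otherwise, by (iii) and (ii), some $u\in\mathcal G$ would have $N(u+b)>k$ on a set of bonuses of positive measure.

Each player privately draws her bonuses uniformly from $[0,\sigma')$. The players apply Proposition 3 to $u+b\in\mathcal G'$, and they repeat with fresh bonuses until a passed test is found. By (iv) the expected number of trials is at most 2.

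The attached profile is within $\varepsilon/4$ of an equilibrium of $u+b$. Its regrets in $u$ are thus at most $\sigma'+\varepsilon/2\le\varepsilon$. $\square$

### 5.2. Games without positive feedback

Consider binary actions. Let $p_i$ be the probability of action 1, and let $g_i(p)=u_i(1,p_{-i})-u_i(0,p_{-i})$. Fix signs $s_{ij}\in\{-1,0,1\}$ for $i\ne j$. Let $U_i$ contain all payoff functions for which $g_i$ is nonincreasing, constant, or nondecreasing in $p_j$, according to $s_{ij}$.

The pattern has *no positive feedback* if the product of the signs along each simple directed cycle is at most 0. The game of Jordan (1993) is an example. The strength of the interactions is unrestricted.

**Corollary 10.** *For every commonly known sign pattern without positive feedback, a stochastic procedure reaches an $\varepsilon$-equilibrium with expected communication polynomial in $n$ and $\log(1/\varepsilon)$.*

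**Proof.** Let $\pi$ now project $\mathbb R^n$ onto $[0,1]^n$. The equilibria of $u+b$ correspond to the solutions of $y-\pi(y)-g(\pi(y))=\beta$, where $\beta_i=b_{i,1}-b_{i,0}$.

The left side is Lipschitz, and smooth off the hyperplanes $y_i\in\{0,1\}$. For almost every $\beta$ no solution lies on these hyperplanes, and by Sard's theorem every solution is nonsingular.

The Jacobian determinant at a solution is $\det(-J)$, where $J=(\partial g_i/\partial p_j)$ is restricted to the players who mix. The matrix $J$ has zero diagonal. In the expansion of $\det(-J)$, each cycle of a permutation contributes minus the product of its entries in $J$, which is nonnegative. So every solution has index $+1$.

The degree is 1, and hence there is exactly one solution. Apply Theorem 8 with $k=\sigma=1$. $\square$

## 6. A Bayesian setting

So far the number of equilibria was bounded throughout the family. A prior may instead make multiplicity unlikely without excluding it. Write $(N)_{k+1}=N(N-1)\cdots(N-k)$.

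**Theorem 11.** *Let $\mathbf P$ be an independent $\sigma$-smooth prior, and let $N=N(u)$. For every $k,\varepsilon,\eta$ there is a deterministic procedure with communication polynomial in $d$, $k$, $1/\eta$ and $\log(1/\varepsilon\sigma)$ that either outputs a profile within $\varepsilon$ of an exact equilibrium or reports failure, and*
$$\mathbf P[\text{failure}]\le\mathbf E[(N)_{k+1}]+\eta .$$

For $k=1$, the procedure succeeds with high probability whenever the expected number of pairs of distinct equilibria is small.

The reason is that, once no short message is informative, the equilibria must be at least as dispersed as a Poisson variable of mean 1, whose factorial moments all equal 1. We prove this for arbitrary tests.[1]

**Proposition 12.** *Consider an independent prior and $M\ge2$ measurable tests, and let $N$ be the number of tests passed. A deterministic procedure with communication polynomial in $n$, $k$, $\log M$ and $1/\eta$ finds a passed test, except that it reports failure with probability at most*
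$$\mathbf E[(N)_{k+1}]+(k+1)\mathbf P[N=0]+\eta .$$

**Proof.** A payoff function matters only through the tests it accepts, so we may take the prior to be finite. We may assume $\mathbf E[(N)_{k+1}]\le1$. Since $N\le k+(N)_{k+1}$, this gives $\mathbf E[N]\le k+1$. Put $\gamma=\eta/(4(k+1)(n+k))$.

*The procedure.* Given the broadcasts, the posterior is a product measure $\mu$. Let $\lambda_z=\mu(R_z)$ and $K=\sum_z\lambda_z$, and disregard tests with $\lambda_z=0$. For a set $B$ with $\mu_i(B)>0$, put
$$r_z(B)=\frac{\mu_i(R_{z,i}\mid B)}{\mu_i(R_{z,i})}.$$
Learning that $u_i\in B$ multiplies $\lambda_z$ by $r_z(B)$. Call $B$ *informative* if $\sum_z\lambda_z(1-r_z(B))_+\ge\gamma K$.

As in Lemma 2, start with $W_i$ equal to the support of $\mu_i$. Remove informative blocks of the form $W_i\cap R_{T,i}$, with $|T|\le k$, until none is left. Then take the first applicable step below, update $\mu$, and repeat.

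1. If some $\lambda_z\ge\gamma$, all players say whether they accept the first such $z$. They stop if all do.
2. If $K\ge1/2$ and some player has $\mu_i(W_i)\le1-\gamma$, the first such player names her block, or says that she is in $W_i$.
3. Otherwise the players report failure.

*Duration.* Step 1 ends the procedure with probability at least $\gamma$, so it is taken at most $1/\gamma$ times in expectation.

Let $\Psi=\sum_z\lambda_z\ln(1/\lambda_z)\ge0$. Initially $\Psi\le K\ln(M/K)\le(k+1)\ln M+1$. By concavity, no broadcast increases its expectation.

In Step 2, let $B$ be the announced set. Then $\mathbf E[r_z(B)]=1$, so the expected decrease of $\Psi$ is
$$\mathbf E\sum_z\lambda_z(r_z\ln r_z-r_z+1)\ \ge\ \tfrac12\,\mathbf E\sum_z\lambda_z(1-r_z)_+^2\ \ge\ \tfrac12\gamma\cdot\gamma^2K\ \ge\ \gamma^3/4 .$$
The middle inequality uses Cauchy–Schwarz and the fact that $B$ is informative with probability at least $\gamma$.

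The expected number of Steps 1 and 2 is therefore at most $S=1/\gamma+4((k+1)\ln M+1)/\gamma^3$. We cut the procedure off if it needs more than $2S/\eta$ of them. This adds at most $\eta/2$ to the failure probability. Each step costs $O(n+k\log M)$ bits.

*Failure.* We claim that whenever Step 3 is taken,
$$\mathbf E_\mu[(N)_{k+1}]+(k+1)\mu(N=0)\ge1-\eta/2. \tag{3}$$
If $K<1/2$, then $\mu(N=0)>1/2$ and (3) holds.

Otherwise $W=\prod_iW_i$ has $\mu(W)\ge1-n\gamma$, and all $\lambda_z<\gamma$. Let $q=\mu(N\ge1)\le\min\{K,1\}$. Take any $T$ with $|T|\le k$ and $\mu(W\cap R_T)>0$. None of the sets $B_i=W_i\cap R_{T,i}$ is informative. Using $\prod_ir_i\ge1-\sum_i(1-r_i)_+$, we obtain
$$\sum_{z\notin T}\mu(R_z\mid W\cap R_T)=\sum_{z\notin T}\lambda_z\prod_ir_z(B_i)\ge K-k\gamma-n\gamma K\ge q-(n+k)\gamma .$$
Now $\mathbf E_\mu[(N)_{k+1}]$ is the sum of $\mu(R_{z_0}\cap\dots\cap R_{z_k})$ over ordered tuples of distinct tests. Restricting to $W$ and adding one test at a time gives
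$$\mathbf E_\mu[(N)_{k+1}]\ge(1-n\gamma)\big(q-(n+k)\gamma\big)_+^{k+1}\ge1-n\gamma-(k+1)\big(1-q+(n+k)\gamma\big).$$
By the choice of $\gamma$, this proves (3).

Multiply (3) by the probability of the history, and sum over the histories that end in Step 3. Their total probability is at most $\mathbf E[(N)_{k+1}]+(k+1)\mathbf P[N=0]+\eta/2$. Adding the cutoff probability completes the proof. $\square$

**Proof of Theorem 11.** Take the tests of Lemma 9 with $\zeta=\eta/(2k+2)$. The number passed is at most $N(u)$, and it is zero with probability at most $\zeta$. Apply Proposition 12 with $\eta/2$ in place of $\eta$, and output the attached profile. $\square$

[1] The removal of blocks is modelled on the density-restoring partitions of Göös, Pitassi and Watson (2017). For other protocols derived from rectangles under product distributions, see Harsha, Jain and Radhakrishnan (2016).

## 7. A dialogue of forecasts

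The preceding procedures were designed for their proofs. We now show that the players can simply tell one another what they think the equilibrium might be.

Let $\delta$ and $\Delta_\delta$ be as in Section 4. Fix any measurable rule that selects an equilibrium of each game, and let $e(u)\in\Delta_\delta$ be the selected equilibrium, rounded as in Section 4.1.

**Dialogue:** In every round, each player $i$ draws payoff functions $\tilde u_{-i}$ for the others from her current posterior and announces $e(u_i,\tilde u_{-i})$. All players then update by Bayes' rule.

**Theorem 13.** *Let $\mathbf P$ be any independent prior on a product family $\mathcal G$ with $\operatorname{rank}_\rho(\mathcal G)\le k$. There is a number $L_0$, polynomial in $d$, $k$, $1/\eta$ and $\log(1/\varepsilon\rho)$, with the following property. For every $L\ge L_0$, the expected fraction of the first $L$ rounds in which some announcement is not an $\varepsilon$-equilibrium of the true game is at most $\eta$.*

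The dialogue resembles the agreement protocols of Geanakoplos and Polemarchakis (1982) and Aaronson (2005), although in those the consensus need not be correct. Jordan (1991) proves asymptotic convergence for a different Bayesian process. The rule itself is posterior sampling, analyzed through entropy as in Russo and Van Roy (2016). The first step of our proof adapts the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

**Proof.** Write $D$ for relative entropy, with natural logarithms. We use the elementary bound
$$D(\xi\,\|\,\nu)\ge-\ln\nu(C)\ge1-\nu(C)\qquad\text{whenever }\xi(C)=1. \tag{4}$$

The public posterior remains a product, because the likelihood of an announcement depends only on the speaker's payoff function. Hence, given the public history, player $i$'s next announcement has the same law as $e(u)$ and is independent of $u_{-i}$. She always accepts her own announcement.

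Fix an integer $m$ and condition on the history before round $t$. Let $\nu$ be the current law of $e(u)$. Let $I$ be the mutual information between $e(u)$ and all announcements in rounds $t,\dots,t+m-1$. Let $S_j$ be the sequence of player $j$'s announcements in those rounds.

By the chain rule and convexity of $D$, each term of $S_j$ contributes to $D(\operatorname{law}(S_j)\,\|\,\nu^m)$ at most the expected relative entropy, with respect to $\nu$, of the then current law of $e(u)$. That expectation is at most $I$. Thus
$$D(\operatorname{law}(S_j)\,\|\,\nu^m)\le mI. \tag{5}$$

*Most forecasts are old for one chain.* By (4) and (5), a sequence drawn from $\nu^m$ lies in the supports of all the $S_j$ with probability at least $1-nmI$. For such a sequence, every $U_j$ has a member that accepts all its terms. Since $\mathcal G$ is a product, one game in $\mathcal G$ passes them all. By Lemma 6 the sequence contains no chain of length $k+1$.

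Let $\beta$ be the minimum of $\nu(\{x:x\text{ is new for }T\})$ over chains $T$ of length at most $k$. If $\beta>0$, greedy selection from independent draws builds a chain of length $k+1$ in expected time at most $(k+1)/\beta$. Markov's inequality gives $1-nmI\le(k+1)/\beta m$. Considering separately $nmI\le1/2$ and $nmI>1/2$, we conclude that
$$\beta\le2(k+1)/m+2nmI. \tag{6}$$

*Old forecasts are rarely wrong.* Fix a chain $T$ attaining $\beta$. Let $\tau_j$ be player $j$'s rounded table entries at $T$. Their entropy is at most $c=kd^2\ln(1+1/\delta)$.

Let $C(\tau_j)$ consist of the profiles that are new for $T$, together with those accepted by some payoff function with entries $\tau_j$. Every term of $S_j$ lies in $C(\tau_j)$. By (4), the chain rule, and (5),
$$m\,\mathbf E\big[1-\nu(C(\tau_j))\big]\le\mathbf E\big[-\ln\nu(C(\tau_j))^m\big]\le\mathbf E\,D\big(\operatorname{law}(S_j\mid\tau_j)\,\|\,\nu^m\big)\le c+mI. \tag{7}$$

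By Lemma 7, a profile at which $j$'s regret exceeds $\varepsilon$ is either new for $T$ or outside $C(\tau_j)$. Another player's announcement in round $t$ has law $\nu$ and is independent of $u_j$. So it is such a profile with probability at most $\beta+c/m+I$.

Sum over pairs of players, and use (6) and $c\ge2(k+1)$. Round $t$ contains an announcement that is not an $\varepsilon$-equilibrium with probability at most
$$2n^2c/m+3n^3mI .$$

Finally, the total information revealed about $e(u)$ is at most $\ln|\Delta_\delta|$, and each round belongs to at most $m$ windows. So the expectations of $I$, summed over $t$, total at most $m\ln|\Delta_\delta|$. The theorem follows with
$$m=\lceil4n^2c/\eta\rceil,\qquad L_0=6n^3m^2\ln|\Delta_\delta|/\eta .\qquad\square$$

## 8. Lower bounds

### 8.1. The number of equilibria

Babichenko and Rubinstein (2017) prove that, for some constant $\varepsilon_0>0$, finding an $\varepsilon_0$-equilibrium of an $n$-player binary-action game requires $2^{\Omega(n)}$ bits, even with randomization and bounded error.

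**Proposition 14.** *For $\varepsilon=\varepsilon_0$, $\rho=\sigma=1$ and arbitrarily large $k$, there are binary-action families with $d=O(\log k)$ that*

(i) *satisfy the hypothesis of Theorem 4 and require $k^{\Omega(1)}$ bits;*

(ii) *satisfy the hypothesis of Theorem 8 and require $k^{\Omega(1/\log\log k)}$ expected bits.*

**Proof.** Take all $n$-player binary-action games. The equilibrium rank is at most $2^n$, which gives (i).

For almost every bonus, each equilibrium is a nonsingular solution of the indifference equations on its support, as in the proof of Corollary 10. There are $3^n$ supports, and by Bézout's theorem each has at most $n^n$ such solutions. Taking $k=(3n)^n$ gives (ii). $\square$

### 8.2. The product structure

**Proposition 15.** *For $n=2m+3$ there is a family of binary-action games with $\operatorname{rank}_{1/200}\le9$ on which producing a set $E$ as in Theorem 4, with $\varepsilon=1/10$, requires $\Omega(2^m)$ bits.*

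**Proof.** Let $S_1,S_2\subset\{0,1\}^m$ satisfy $|S_1\cap S_2|\le1$. Deciding whether they intersect requires $\Omega(2^m)$ bits between their holders (Razborov, 1992).

The game has $m$ pairs of players, a *switch*, and two *checkers*. The actions of the first members of the pairs form an *address* in $\{0,1\}^m$. Action 0 pays $0.9$ to a checker and $0.5$ to anyone else. Action 1 pays 1 if the player's condition holds, and 0 otherwise. The conditions are:

- for a member of a pair, that her partner and the switch play 1;
- for the switch, that both checkers play 1;
- for checker $\ell$, that the switch plays 1 and the address lies in $S_\ell$.

In an equilibrium of a game within $1/200$ of this one, every action in use is within $0.01$ of optimal in the original game. If a checker's condition has probability below $0.89$, she plays 0. Then the switch plays 0, and so does everyone else.

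Otherwise, with probability at least $0.78$, the switch plays 1 and the address is the unique $a\in S_1\cap S_2$. The second member of pair $i$ must then play $a_i$, and hence so must the first. All equilibria are thus supported on the same nine or fewer joint actions, which bounds the rank.

If the sets intersect, there is an equilibrium in which both checkers play 1. If they are disjoint, one checker's condition has probability at most $1/2$, so in any $0.1$-equilibrium she plays 1 with probability at most $1/4$. Hence $E$ reveals whether the sets intersect. $\square$

This proposition concerns the whole equilibrium set. It gives no lower bound for finding a single equilibrium.

### 8.3. Exact equilibria

The modified Jordan games of Hart and Mansour (2010, Theorem 10) form a product family. Their uniqueness argument is unaffected by bonuses in $[0,1/4]^d$, so Theorem 8 applies with $k=1$. Yet the exact equilibrium requires $\Omega(2^n)$ bits. Approximation therefore cannot be removed from Theorem 8.

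## 9. Extensions

### 9.1. Other equilibrium systems

The proof of Lemma 9 used three features of $\Phi_u$. It differs from the identity by a bounded map, it is Lipschitz, and privately held rounded data determine it on a cell to order $h^2$.

These features are present whenever each agent holds a smooth map $f_i$ on a compact convex set $X\subset\mathbb R^d$, and equilibrium means $x=\pi_X(x+\sum_if_i(x)+b)$. One replaces tables by rounded values and Jacobians, and lets one agent hold the shift $b$. If the size of $X$, the maps, and their first two derivatives are bounded by $C$, the communication becomes polynomial also in $n$ and $\log C$. The output is a point near a solution of the shifted system. Smooth concave games have this form.

### 9.2. Few equilibria on average

Theorem 11 needs a small factorial moment. We do not know whether, under a smooth independent prior, a polynomial bound on the *expected* number of equilibria already implies polynomial communication.
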